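# A Counting Proof of the Generalization Error Bound for Recurrent Neural Network Models of Nonlinear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recurrent neural networks (RNNs) used in model predictive control must be accurate beyond their training data. Wu, Rincon, Gu and Christofides bounded the generalization error of such networks independently of their width, by applying contraction inequalities to the loss and, inside an exponential moment, to every time step. In this work, we give a simpler proof that uses no contraction principle. It rests on one counting fact: replacing vectors by their coordinatewise absolute values cannot increase the number of sign patterns that correlate strongly with at least one of them. This fact handles both the activation functions and the squared loss. The only quoted result is McDiarmid's inequality. The theorem is recovered in full, with the explicit constant of the original proof and a smaller confidence term.

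**Keywords:** generalization error; recurrent neural networks; Rademacher complexity; shifting; nonlinear systems

## 1. Introduction

RNNs trained on time-series data are a common substitute for first-principles models in model predictive control (MPC). Since the controller evaluates the model at points that were not seen in training, a bound on the gap between expected and empirical error is needed. The main learning result of Wu, Rincon, Gu and Christofides ([1], Theorem 1) is such a bound for RNNs with several inputs and outputs. It depends on the Frobenius norms of the weights but not on the number of neurons, and it is the starting point of their closed-loop analysis.

Several methods are available for bounds of this kind. In [2], the layers of a feedforward network were peeled off one at a time, each at the cost of a factor of two. In [3], Golowich, Rakhlin and Shamir moved the peeling inside an exponential moment, where these factors cost only the square root of the depth. The proof in [1] adapts this argument to RNNs and treats the loss with Maurer's vector contraction inequality [4]. The most economical form of the method that we know is due to Barron and Klusowski [5], who describe the network by iterated convex hulls. The method was refined in [6] and is still the one used in recent treatments [7,8]. Covering arguments are an alternative, but the RNN bounds in [9,10] depend on the width, and the width-independent feedforward bound in [11] decays more slowly with the sample size. Thus, every proof known to us that reaches the bound of [1] relies on the Ledoux–Talagrand contraction principle in its strong form, for convex increasing functions of a supremum ([12], Theorem 4.12 and Equation (4.20)).

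The purpose of this work is to remove that dependence. The admissible activation functions are combinations of $z$ and $|z|$, and a parabola is a mixture of translates of $|z|$. It is therefore enough to understand the absolute value, which can be done by counting. Section 2 gives the model and the assumptions. Section 3 proves the counting lemma, applies it to the hidden states through a union bound, and derives the theorem.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{conv}$ for the convex hull, and $\mathbf 1$ for the all-ones vector. For $a\in\mathbf R^m$, let $\operatorname{abs}(a)=(|a_1|,\dots,|a_m|)$. Maps act on sets point by point, and a set $A$ is symmetric if $A=-A$.

Throughout, $\epsilon$ is uniformly distributed on $\{-1,1\}^m$. For a nonempty bounded set $A\subset\mathbf R^m$, define

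$$Z(A)=\sup_{a\in A}\epsilon^Ta,\qquad \rho(A)=\mathbb E[Z(A)].$$

It is immediate that $Z(\operatorname{conv}A)=Z(A)$ and that $Z(-A)$ has the same distribution as $Z(A)$. Also, $\rho$ is nonnegative, monotone under inclusion and additive over sums of sets, and $\rho(\lambda A+b)=|\lambda|\rho(A)$ for $\lambda\in\mathbf R$, $b\in\mathbf R^m$.

### 2.2. Class of Systems

In [1], the data are sampled trajectories of a control-affine nonlinear system operated in a compact region. Only their independence and boundedness matter here. Fix a time step $t\ge1$. The dataset is $S=((\mathbf x_i,\mathbf y_i))_{i=1}^m$, where $\mathbf x_i=(\mathbf x_{i,1},\dots,\mathbf x_{i,t})$ is a sequence of inputs in $\mathbf R^{d_x}$ and $\mathbf y_i\in\mathbf R^{d_y}$ is the true output at step $t$. The inputs may vary with time.

### 2.3. Recurrent Neural Network Model

The hidden states in $\mathbf R^{d_h}$ and the prediction at step $t$ are

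$$\mathbf h_{i,0}=0,\qquad \mathbf h_{i,\tau}=\sigma_h(U\mathbf h_{i,\tau-1}+W\mathbf x_{i,\tau}),\qquad h(\mathbf x_i)=\sigma_y(V\mathbf h_{i,t}),\tag{1}$$

where the activation functions act elementwise. The hypotheses are those of [1].

**Assumption 1.** *For some $B_X>0$, every input satisfies $|\mathbf x_{i,\tau}|\le B_X$.*

**Assumption 2.** *The weights satisfy $\|U\|_F\le B_U$, $\|V\|_F\le B_V$ and $\|W\|_F\le B_W$.*

**Assumption 3.** *The pairs $(\mathbf x_i,\mathbf y_i)$ are independent copies of the test pair $(\mathbf x,\mathbf y)$.*

**Assumption 4.** *Each $\sigma\in\{\sigma_h,\sigma_y\}$ is 1-Lipschitz and satisfies $\sigma(\lambda z)=\lambda\sigma(z)$ for all $\lambda\ge0$ and $z\in\mathbf R$.*

The loss is the squared error $L(\hat{\mathbf y},\mathbf y)=\kappa|\hat{\mathbf y}-\mathbf y|^2$, with a scale factor $\kappa>0$. Let $\mathcal G_t$ be the family of functions $g(\mathbf x,\mathbf y)=L(h(\mathbf x),\mathbf y)$ obtained from all weights allowed by Assumption 2. We keep two conventions of [1] (Equation (16) and the proof of Lemma 3 there).

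- Predicted and true outputs lie in the ball of radius $r>0$ about the origin, and $L$ is $L_r$-Lipschitz in its first argument on this ball. The radial derivative at two antipodal points shows that $L_r\ge4\kappa r$.
- The loss is scaled so that every $g\in\mathcal G_t$ takes values in $[0,1]$.

Finally, define

$$M_0=0,\qquad M_\tau=B_UM_{\tau-1}+B_W,\qquad M=B_VM_t=B_VB_W\frac{B_U^t-1}{B_U-1},\tag{2}$$

where the fraction means $t$ when $B_U=1$.

**Remark 1.** *In [1], the condition on $\sigma_y$ appears in Lemma 5. Remark 4 below shows that its homogeneity, and the quadratic form of the loss, can be dropped. All suprema over $\mathcal G_t$ are measurable because the loss is continuous in the weights.*

## 3. RNN Generalization Error

### 3.1. Preliminaries

We quote one classical inequality.

**Lemma 1** (McDiarmid [13])**.** *Let $\Phi$ be a function of $m$ independent random variables that changes by at most $c>0$ when any one of them is changed. Then $\mathbb P(\Phi>\mathbb E[\Phi]+a)\le\exp(-2a^2/(mc^2))$ for all $a\ge0$.*

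The next lemma is the only comparison inequality used in the proof of the theorem.

**Lemma 2** (Folding)**.** *For every nonempty bounded $A\subset\mathbf R^m$ and every $s\in\mathbf R$,*

$$\mathbb P\big(Z(\operatorname{abs}A)>s\big)\le\mathbb P\big(Z(A)>s\big).\tag{3}$$

*In particular, $\rho(\operatorname{abs}A)\le\rho(A)$.*

**Proof.** Absolute values can be taken one coordinate at a time, so it suffices to consider replacing $a_1$ by $|a_1|$ in every $a\in A$. Fix $\epsilon_2,\dots,\epsilon_m$, put $c(a)=\sum_{i\ge2}\epsilon_ia_i$, and count the values of $\epsilon_1$ for which the supremum exceeds $s$.

- If $\epsilon_1=-1$ counts after the replacement, then $c(a)-|a_1|>s$ for some $a$, so both values counted before.
- If only $\epsilon_1=+1$ counts after the replacement, then $c(a)+|a_1|>s$ for some $a$, so at least one value counted before.

Hence the count never increases, which proves Equation (3). Integration over $s$ compares the expectations. □

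The lemma is relevant to networks because a positively homogeneous function is linear on each half-line. With $\alpha=\frac{\sigma(1)-\sigma(-1)}2$ and $\beta=\frac{\sigma(1)+\sigma(-1)}2$, Assumption 4 gives

$$\sigma(z)=\alpha z+\beta|z|,\qquad|\alpha|+|\beta|=\max\{|\sigma(1)|,|\sigma(-1)|\}\le1.\tag{4}$$

**Remark 2.** *The proof of Lemma 2 is a shifting argument, in the spirit of the proofs of the Sauer–Shelah lemma by Alon [14] and Frankl [15]. Its Gaussian counterpart follows from Slepian's inequality [16], since $\operatorname{abs}$ preserves lengths and does not decrease inner products. We know of no reference for Equation (3), although so elementary a fact may have been noticed before. The decomposition in Equation (4) is standard and appears in this context in [17]. It is needed because Equation (3) fails for ReLU itself: for $A=\{(1,-1)\}$ and $s=1/2$, ReLU raises the probability from $1/4$ to $1/2$.*

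### 3.2. Rademacher Complexity Bound

Fix the dataset $S$. Starting from $K_0=\{0\}$, define the following subsets of $\mathbf R^m$ for $\tau=1,\dots,t$:

$$\begin{aligned}
X_\tau&=\{(\mathbf w^T\mathbf x_{i,\tau})_{i=1}^m:|\mathbf w|\le1\},\\
P_\tau&=\operatorname{conv}(K_{\tau-1}\cup X_\tau),\\
K_\tau&=\operatorname{conv}\big(P_\tau\cup\operatorname{abs}P_\tau\cup(-\operatorname{abs}P_\tau)\big).
\end{aligned}\tag{5}$$

These sets are bounded, convex and symmetric, and they do not depend on the weights. By Equation (4), $\sigma_h(P_\tau)\subset K_\tau$. We first show that they contain the network, up to scale.

**Lemma 3.** *For all admissible $U,W$, all $\mathbf v\in\mathbf R^{d_h}$ and $0\le\tau\le t$, the vector $(\mathbf v^T\mathbf h_{i,\tau})_{i=1}^m$ belongs to $|\mathbf v|M_\tau K_\tau$.*

**Proof.** The case $\tau=0$ is trivial. Let $\mathbf u_j$ and $\mathbf w_j$ be the $j$-th rows of $U$ and $W$. By induction, the vector of the $m$ pre-activations of neuron $j$ at step $\tau$ lies in

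$$|\mathbf u_j|M_{\tau-1}K_{\tau-1}+|\mathbf w_j|X_\tau\subset c_jP_\tau,\qquad c_j:=|\mathbf u_j|M_{\tau-1}+|\mathbf w_j|.$$

By homogeneity, its image under $\sigma_h$ lies in $c_jK_\tau$. The combination of these images with coefficients $v_j$ therefore lies in $(\sum_j|v_j|c_j)K_\tau$. The Cauchy–Schwarz inequality gives $\sum_j|v_j|c_j\le|\mathbf v|(B_UM_{\tau-1}+B_W)=|\mathbf v|M_\tau$. □

Next, a union bound shows that $K_t$ is small.

**Lemma 4.** *Under Assumption 1,*

$$\rho(K_t)\le\big(\mathbb E[Z(K_t)^2]\big)^{1/2}\le\sqrt2\,\big(\sqrt{2\log(2)t}+1\big)B_X\sqrt m.\tag{6}$$

**Proof.** The variable $Z(X_\tau)=|\sum_i\epsilon_i\mathbf x_{i,\tau}|$ has second moment at most $mB_X^2$, and it changes by at most $2B_X$ when one sign is flipped. For $\xi\ge0$ and $s=(1+\xi)B_X\sqrt m$, Lemma 1 therefore gives $\mathbb P(Z(X_\tau)>s)\le e^{-\xi^2/2}$.

Let $p_\tau=\mathbb P(Z(K_\tau)>s)$, so that $p_0=0$. Convex hulls do not change $Z$. Hence Equation (5), the union bound and Lemma 2 give

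$$p_\tau\le3\,\mathbb P(Z(P_\tau)>s)\le3\big(p_{\tau-1}+e^{-\xi^2/2}\big).\tag{7}$$

It follows that $p_t\le Ne^{-\xi^2/2}$, where $N=3+3^2+\dots+3^t\le3\cdot4^{t-1}$. For $Y=\max\{Z(K_t)/(B_X\sqrt m)-1,\,0\}$, we obtain

$$\mathbb E[Y^2]\le\int_0^\infty\min\{1,Ne^{-q/2}\}\,dq=2\log N+2.$$

Since $0\le Z(K_t)\le(1+Y)B_X\sqrt m$, the middle term of Equation (6) is at most $(1+\sqrt{2\log N+2})B_X\sqrt m$.

To check the constant, put $\theta=\sqrt{2t\log4}>1.66$. Then $2\log N+2\le\theta^2+1.43\le(\theta+0.4)^2$, and $\theta+1.4\le\sqrt2(\sqrt{2\log(2)t}+1)$. □

We can now prove the generalization error bound.

**Theorem 1** (c.f. Theorem 1 in [1])**.** *In the setting of Section 2, let $0<\delta<1$. With probability at least $1-\delta$ over $S$, every $g\in\mathcal G_t$ satisfies*

$$\mathbb E[g(\mathbf x,\mathbf y)]\le\frac1m\sum_{i=1}^mg(\mathbf x_i,\mathbf y_i)+\sqrt{\frac{\log(1/\delta)}{2m}}+2\sqrt2\,L_rd_y\frac{M\big(\sqrt{2\log(2)t}+1\big)B_X}{\sqrt m}.\tag{8}$$

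**Proof.** Fix $S$. As the weights vary, let $G_S$ be the set of loss vectors $(g(\mathbf x_i,\mathbf y_i))_{i=1}^m$, and let $F_k$ be the set of vectors $(h_k(\mathbf x_i))_{i=1}^m$ formed by the $k$-th component of the prediction. Each row of $V$ has norm at most $B_V$, so Lemma 3 gives $F_k\subset\sigma_y(MK_t)$. By Equation (4) and Lemma 2,

$$\rho(F_k)\le M\big(|\alpha|\rho(K_t)+|\beta|\rho(\operatorname{abs}K_t)\big)\le M\rho(K_t).$$

The loss is also built from absolute values, since

$$z^2=\int_{-2r}^{2r}|z-c|\,dc-4r^2\qquad\text{for }|z|\le2r.$$

Apply this to each component of $h(\mathbf x_i)-\mathbf y_i$, and let $y^{(k)}\in\mathbf R^m$ list the $k$-th components of the true outputs. Moving the supremum inside the sum and the integral, and then using Lemma 2 and the translation invariance of $\rho$, we get

$$\rho(G_S)\le\kappa\sum_{k=1}^{d_y}\int_{-2r}^{2r}\rho\big(\operatorname{abs}(F_k-y^{(k)}-c\mathbf 1)\big)\,dc\le4\kappa r\sum_{k=1}^{d_y}\rho(F_k)\le L_rd_yM\rho(K_t).\tag{9}$$

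We finish with the usual symmetrization argument [18]. Let

$$\Phi(S)=\sup_{g\in\mathcal G_t}\Big(\mathbb E[g(\mathbf x,\mathbf y)]-\frac1m\sum_{i=1}^mg(\mathbf x_i,\mathbf y_i)\Big).$$

Take an independent copy $S'$ of $S$, and put $D_i(g)=g(\mathbf x_i',\mathbf y_i')-g(\mathbf x_i,\mathbf y_i)$. Exchanging the $i$-th members of $S$ and $S'$ reverses the sign of $D_i$ and preserves the joint distribution. Therefore, by Jensen's inequality,

$$m\,\mathbb E[\Phi]\le\mathbb E\Big[\sup_g\sum_iD_i(g)\Big]=\mathbb E\Big[\sup_g\sum_i\epsilon_iD_i(g)\Big]\le2\,\mathbb E[\rho(G_S)].\tag{10}$$

Changing one sample changes $\Phi$ by at most $1/m$. By Lemma 1, $\Phi\le\mathbb E[\Phi]+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. Equations (6), (9) and (10) now give Equation (8). □

**Remark 3.** *Equation (8) implies Equation (47) of [1]. Its last term is exactly the value that Equations (22) and (48) of [1] assign to the $\mathcal O(\cdot)$ term, and its confidence term is smaller than $3\sqrt{\log(2/\delta)/(2m)}$. If the loss takes values in $[0,b]$ instead of $[0,1]$, the same proof multiplies the confidence term by $b$.*

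**Remark 4.** *Although [1] works with the squared error, its proof uses only the Lipschitz property of the loss. For completeness, we show that Equation (8) holds for any $L_r$-Lipschitz loss with values in $[0,1]$ and any 1-Lipschitz $\sigma_y$. Only Equation (9) needs a substitute, and Maurer's replacement argument [4] supplies one.*

*Let $\omega=(U,V,W)$, let $\psi_i(\omega)$ be the loss on sample $i$, and put $o_i(\omega)=V\mathbf h_{i,t}$ and $\Lambda=L_r\sqrt{d_y}$. Let $\eta_1,\dots,\eta_m$ be independent and uniform on $\{-1,1\}^{d_y}$. Jensen's inequality gives $\mathbb E|\eta_i^Tz|\ge\max_k|z_k|\ge|z|/\sqrt{d_y}$. Hence, for any bounded function $c(\omega)$,*

$$\begin{aligned}
2\,\mathbb E\sup_\omega[c+\epsilon_i\psi_i]&=\sup_{\omega,\omega'}\big[c(\omega)+c(\omega')+\psi_i(\omega)-\psi_i(\omega')\big]\\
&\le\mathbb E\sup_{\omega,\omega'}\big[c(\omega)+c(\omega')+\Lambda|\eta_i^T(o_i(\omega)-o_i(\omega'))|\big]\\
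&=2\,\mathbb E\sup_\omega[c+\Lambda\eta_i^To_i].
\end{aligned}$$

*The last equality uses the symmetry between $\omega$ and $\omega'$ and the symmetry of $\eta_i$. Apply this for $i=1,\dots,m$ in turn, conditioning on the other signs. Lemma 3 and the Cauchy–Schwarz inequality then give*

$$\rho(G_S)\le\Lambda\,\mathbb E\sup_\omega\sum_i\eta_i^To_i\le\Lambda M\,\mathbb E\Big[\Big(\sum_kZ_k^2\Big)^{1/2}\Big]\le L_rd_yM\big(\mathbb E[Z(K_t)^2]\big)^{1/2},$$

*where $Z_k$ is $Z(K_t)$ evaluated at the signs $(\eta_{ik})_{i=1}^m$. Lemma 4 yields the same constant as before.*

**Remark 5.** *Two ideas in the proof of Theorem 1 are inherited from the peeling method. That a constant factor per layer costs only a square root against sub-Gaussian tails is the insight of [3]. The use of iterated convex hulls follows [5].*

*The simplification comes from Lemma 2. The contraction principle is proved in [12] by a four-case analysis that uses convexity, and it compares only convex increasing functions of the suprema. For this reason, the proofs in [1,3,5] introduce an exponential moment, carry it through all layers and optimize its parameter. Lemma 2 is a two-case count and compares probabilities directly, so the passage through the network reduces to Equation (7). The same lemma also replaces the vector contraction inequality and the Khintchine inequality on which it rests. In addition, Lemma 3 keeps the constraints on $U$ and $W$ separate, so the augmented matrix and the extremal-row argument of Lemma 6 in [1] are not needed.*

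## 4. Conclusions

We proved the RNN generalization error bound of [1] from McDiarmid's inequality and a count of sign patterns. The hidden states lie in sets generated by convex hulls and absolute values. Convex hulls add no sign patterns of large correlation, and adjoining the absolute values and their negatives at most triples their number. The same count controls the output activation and the squared loss. The resulting bound allows time-varying inputs and can replace Theorem 1 of [1] wherever it is used. The closed-loop analysis in [1], which takes that theorem as an input, was not re-examined here.
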